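# Policy Optimization in Strongly Coupled Nonzero-sum Linear Quadratic Games: Convergence to Nash Equilibrium on Almost All Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study independent policy optimization in infinite-horizon nonzero-sum linear quadratic (LQ) games on weighted networks. Each player controls a scalar state and is coupled, in dynamics and cost, to its own weighted average of the population. We impose sign conditions on the model and open-loop stability after discounting, but no bound on the strength of the cost coupling. We prove that, for all symmetric weight matrices outside a set of vanishing relative volume, policy gradient descent and natural policy gradient descent converge linearly to an exact subgame perfect Nash equilibrium. The players may start from any common stabilizing graph filter, and neither the step size nor the rate depends on the number of players. On walk-regular networks, including all vertex-transitive ones, the result holds for every number of players. The equilibrium is approximated by a Riccati equation driven by the eigenvalue distribution of the network, and it differs in general from the mean-field solution even when all weights tend to zero. We also give a model-free version, and an example showing that the restriction to scalar states cannot simply be removed.

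## I. Introduction

Policy gradient methods converge globally for the LQ regulator [1], and suitable variants converge in zero-sum LQ games [2]. In nonzero-sum LQ games they may fail even locally [3]. It is therefore natural to ask which nonzero-sum games with many players can be solved by letting every player follow its own gradient.

Roudneshin, Arabneydi and Aghdam [4] proposed deep structured games [5] as an answer. In these games the players interact through one weighted average, and for homogeneous weights the equilibrium solves a Riccati equation whose size does not depend on the number of players. Global convergence is stated in [4] for this case. However, the proof applies a single-agent descent argument to the cost of the symmetric profile, while the update direction is only a partial gradient of that cost. Example 3 below shows that the equilibrium can be unstable for the natural gradient. We use the model of [4] as a starting point, but none of its convergence claims.

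Other positive results for nonzero-sum LQ games rely on: (a) a finite horizon with sufficient noise [6]; (b) distributed policies with a potential or near-potential structure [7]; (c) a smallness condition on the parameters, as for fictitious play on graphs [8]; or (d) two players and one scalar state. The recent paper [9] reviews the known cases and gives local stability tests at a given equilibrium. In the present paper: (a') the horizon is infinite and no noise is needed; (b') the policies use the full state and no potential is used; (c') the cost coupling may be arbitrarily strong; and (d') the number of players is arbitrary on walk-regular networks, and any sufficiently large number on generic ones. Existence of the equilibrium is part of the conclusion.

Our starting observation is that the weights $(1-\frac1n,\frac1n)$ in the gradient formula of [4] are the eigenvalue distribution of the averaging matrix. The idea that this distribution governs equilibria on transitive graphs is due to Lacker and Soret [10], for a finite-horizon flocking game; see also [8]. Those results use exact symmetry. Without symmetry, closed-loop equilibria have been analyzed under weak interaction or mean-field scaling [11], [12]. A generic weight matrix has neither property.

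Section II formulates the problem and Section III presents the results. Section IV contains three analytical examples, and Section V concludes. The lemmas are proved in the appendices.

## II. Problem Formulation

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $e_i$ for the $i$-th unit vector, and $\Delta(\mathbf X)$ for the diagonal matrix with the same diagonal as $\mathbf X$. The symbol $D$ denotes the derivative of a map.

Fix a compact interval $\mathcal I$. A *network* is a symmetric matrix $\mathbf W\in\mathbb R^{n\times n}$ with spectrum in $\mathcal I$. Player $i$ has state $x^i_t\in\mathbb R$ and action $u^i_t\in\mathbb R$. Its deep state and deep action are $\bar x^i_t=(\mathbf Wx_t)^i$ and $\bar u^i_t=(\mathbf Wu_t)^i$. The dynamics and per-step cost are

$$x^i_{t+1}=Ax^i_t+Bu^i_t+\bar A\bar x^i_t+\bar B\bar u^i_t+w^i_t,$$

$$c^i_t=Q(x^i_t)^2+2S^x x^i_t\bar x^i_t+\bar Q(\bar x^i_t)^2+(u^i_t)^2 .$$

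The vectors $w_t$ are i.i.d., have zero mean and finite covariance, and are independent of the square-integrable initial state $x_1$. Given $\gamma\in(0,1)$, player $i$ minimizes

$$J^i=(1-\gamma)\,\mathbb E\sum_{t\ge1}\gamma^{t-1}c^i_t .$$

Players observe the joint state. A strategy may be nonlinear and history-dependent, and it is admissible if $\mathbb E\sum_t\gamma^{t-1}(u^i_t)^2<\infty$. The choice $\mathbf W=\frac1n\mathbf 1\mathbf 1^\top$ gives the scalar model of [4] without action coupling in the cost.

Let $q_{00}=Q$, $q_{01}=q_{10}=S^x$ and $q_{11}=\bar Q$. Define

$$a(\lambda)=\sqrt\gamma(A+\bar A\lambda),\qquad b(\lambda)=\sqrt\gamma(B+\bar B\lambda),\qquad q(\lambda,\xi)=\sum_{j,m\in\{0,1\}}q_{jm}\lambda^j\xi^m .$$

**Assumption 1.** For all $\lambda,\xi\in\mathcal I$, we have $0\le a(\lambda)<1$, $b(\lambda)>0$ and $q(\lambda,\xi)\ge0$.

It suffices to check these inequalities at the endpoints of $\mathcal I$. They are preserved when $(Q,S^x,\bar Q)$ is multiplied by any positive number. Put $a_{\max}=\max_{\mathcal I}a$, $\mathbf A=a(\mathbf W)$ and $\mathbf B=b(\mathbf W)$.

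A linear profile is $u_t=-\mathbf Kx_t$, where player $i$ owns row $i$ of $\mathbf K$. It is *stable* if $\mathbf L=\mathbf A-\mathbf B\mathbf K$ has spectral radius less than one. It is a *filter* if $\mathbf K=\theta(\mathbf W)$ for a function $\theta:\mathcal I\to\mathbb R$. The policies of [4] are the filters of $\frac1n\mathbf 1\mathbf 1^\top$.

**Problem 1.** Find conditions under which simultaneous gradient steps, each on the player's own cost, converge to a subgame perfect Nash equilibrium at a rate independent of $n$.

### A. Main challenges and contributions

There are three difficulties. First, no cost function is known to decrease along the iteration. Second, on a generic network the iterates leave the set of filters after one step, so the problem has $n^2$ unknowns and no exact reduction. Third, the departure from a filter is small in the spectral norm but not in the Frobenius norm, while our stability estimate is in the Frobenius norm.

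We handle the first difficulty by a contraction argument for an auxiliary iteration on filters (Lemma 2). For the second, we prove that the limit of this iteration is stable against all $n^2$ perturbation directions, however strong the coupling (Lemma 4). For the third, we interpolate between the two norms (Theorem 1).

## III. Main Results

For a stable $\mathbf K$, define

$$\mathbf E(\mathbf K)=\mathbf K-\sum_{t\ge0}\Big[\Delta(\mathbf K\mathbf L^t\mathbf B)\mathbf K+\sum_{j,m}q_{jm}\Delta(\mathbf W^j\mathbf L^t\mathbf B)\mathbf W^m\Big]\mathbf L^{t+1},\tag{1}$$

$$F_i(\mathbf K)=1+\sum_{t\ge0}\Big[(\mathbf K\mathbf L^t\mathbf B)_{ii}^2+\sum_{j,m}q_{jm}(\mathbf W^j\mathbf L^t\mathbf B)_{ii}(\mathbf W^m\mathbf L^t\mathbf B)_{ii}\Big],$$

$$H_i(\mathbf K)=\sum_{t\ge0}|(\mathbf K\mathbf L^t\mathbf B)_{ii}|,\qquad \boldsymbol\Sigma_{\mathbf K}=(1-\gamma)\,\mathbb E\sum_{t\ge1}\gamma^{t-1}x_tx_t^\top .$$

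**Lemma 1 (Gradient and verification).** *Let $\mathbf K$ be stable. The gradient of $J^i$ with respect to row $i$ of $\mathbf K$ is $2e_i^\top\mathbf E(\mathbf K)\boldsymbol\Sigma_{\mathbf K}$. If $\mathbf E(\mathbf K)=0$, and $F_i(\mathbf K)>0$ and $H_i(\mathbf K)<1$ for all $i$, then $\mathbf K$ is a subgame perfect Nash equilibrium.*

*Proof.* See Appendix A. ∎

All players update simultaneously:

$$\mathbf K_{k+1}=\mathbf K_k-\eta\,\mathbf G(\mathbf K_k),\qquad \mathbf G(\mathbf K)=\mathbf E(\mathbf K)\mathbf P(\mathbf K).\tag{2}$$

After absorbing constant factors in $\eta$, this covers two methods.

- **Natural policy gradient descent:** $\mathbf P=\mathbf I$.
- **Policy gradient descent:** $\mathbf P=\sum_{t\ge0}\mathbf L^t(\mathbf L^t)^\top$. For this method we assume that $(1-\gamma)\mathbb E[x_1x_1^\top]+\gamma\mathbb E[w_1w_1^\top]$ is a positive multiple of $\mathbf I$, so that $\boldsymbol\Sigma_{\mathbf K}$ is a multiple of $\mathbf P$.

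**Assumption 2.** The initial policy is $\mathbf K_0=\theta^{(0)}(\mathbf W)+\mathbf X_0$, where $\theta^{(0)}\in C^1(\mathcal I)$ and $|a-b\theta^{(0)}|<1$ on $\mathcal I$.

The main case is $\mathbf X_0=0$. For instance, the players may start from the zero policy. Set

$$\rho=\max\{a_{\max},\|a-b\theta^{(0)}\|_\infty\}<1 .$$

Throughout, constants may depend on the model parameters, on $\mathcal I$, on $\theta^{(0)}$ and, once it is fixed, on $\eta$. They never depend on $n$, $\mathbf W$ or $\mathbf X_0$.

### A. Model-based solution using policy optimization

The *local spectral measure* $\mu_i$ of player $i$ is the probability measure defined by $\int f\,d\mu_i=f(\mathbf W)_{ii}$. The average $\mu=\frac1n\sum_i\mu_i$ is the eigenvalue distribution of $\mathbf W$. Let $d_i$ be the Wasserstein-1 distance between $\mu_i$ and $\mu$, and put

$$\delta_\infty=\max_i d_i+\|\mathbf X_0\|,\qquad \delta_2=\Big(\sum_i d_i^2\Big)^{1/2}+\|\mathbf X_0\|_F .$$

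Then $\delta_\infty\le\delta_2\le\sqrt n\,\delta_\infty$. The network is *walk-regular* if every power of $\mathbf W$ has a constant diagonal, or equivalently if all $d_i$ vanish.

For a filter $\theta$, let $\ell=a-b\theta$ and $\vartheta=b\theta$. We write $\ell_\xi$ for $\ell(\xi)$, and similarly for other functions. Define

$$\phi(\lambda,\xi)=\frac{1-a_\lambda\ell_\xi}{1-\ell_\lambda\ell_\xi},\qquad \psi(\lambda,\xi)=\frac{b_\lambda b_\xi\,q(\lambda,\xi)}{1-\ell_\lambda\ell_\xi}.$$

Let $\bar\phi_\xi$ and $\bar\psi_\xi$ be their integrals against $d\mu(\lambda)$, and set

$$\mathcal E_\mu[\theta](\xi)=\frac{\vartheta_\xi\bar\phi_\xi-\ell_\xi\bar\psi_\xi}{b_\xi}.\tag{3}$$

Summing the geometric series in (1) gives

$$e_i^\top\mathbf E(\theta(\mathbf W))=e_i^\top\mathcal E_{\mu_i}[\theta](\mathbf W).\tag{4}$$

Also $\mathbf P(\theta(\mathbf W))=p(\mathbf W)$, where $p=1$ for the natural gradient and $p=(1-\ell^2)^{-1}$ for the plain gradient.

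We call $\mathcal E_\mu[\theta]=0$ the *spectral Riccati equation*. When $\mu$ has mass $1-\frac1n$ at $0$ and $\frac1n$ at $1$, it is the non-standard Riccati equation of [4], [5]. The auxiliary iteration is

$$\theta^{(k+1)}=\theta^{(k)}-\eta\,p^{(k)}\,\mathcal E_\mu[\theta^{(k)}].\tag{5}$$

**Lemma 2 (Global convergence on filters).** *Let Assumptions 1 and 2 hold, and let $\mu$ be any probability measure on $\mathcal I$.*

1. *The spectral Riccati equation has exactly one continuous solution $\theta^\mu$ with $|\ell|<1$. It satisfies $0\le\ell\le a$ and $\|\theta^\mu\|_{C^1}\le C$. The map $\mu\mapsto\theta^\mu$ is Lipschitz from the Wasserstein-1 distance to the supremum norm.*
2. *For every sufficiently small $\eta$, there is $\tau<1$ such that (5) satisfies $\|\ell^{(k)}\|_\infty\le\rho$ and $\|\theta^{(k)}-\theta^\mu\|_{C^1}\le C\tau^k$.*

*All constants are independent of $\mu$, and those in part 1 are independent of $\eta$.*

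*Proof.* See Appendix B. ∎

Let $\mathcal D$ be the convex set $\{\mathbf K:\|\mathbf A-\mathbf B\mathbf K\|\le(1+\rho)/2\}$. The error made by (5) in one step is measured by

$$\mathbf R(\theta)=\mathbf G(\theta(\mathbf W))-(p\,\mathcal E_\mu[\theta])(\mathbf W).$$

**Lemma 3 (Dimension-free smoothness).** *For $\mathbf K,\mathbf K'\in\mathcal D$ and $\Psi\in\{\mathbf E,\mathbf P,\mathbf G\}$,*

$$\|D\Psi(\mathbf K)\mathbf Z\|\le C\|\mathbf Z\|,\qquad \|D\Psi(\mathbf K)\mathbf Z\|_F\le C\|\mathbf Z\|_F,$$

$$\|(D\Psi(\mathbf K)-D\Psi(\mathbf K'))\mathbf Z\|_F\le C\|\mathbf K-\mathbf K'\|\,\|\mathbf Z\|_F .$$

*The functions $F_i$ and $H_i$ are $C$-Lipschitz on $\mathcal D$ in the spectral norm. On any $C^1$-bounded set of filters with $\|\ell\|_\infty\le\rho$,*

$$\|\mathbf R(\theta)\|\le C\delta_\infty,\qquad \|\mathbf R(\theta)\|_F\le C\delta_2,\qquad \|\mathbf R(\theta)-\mathbf R(\tilde\theta)\|_F\le C\delta_2\|\theta-\tilde\theta\|_{C^1}.$$

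*Proof.* See Appendix C. ∎

Let $\mathbf K^\circ=\theta^\mu(\mathbf W)$. With $\ell$ and $p$ evaluated at $\theta^\mu$, put $\sigma=b/\sqrt{1-\ell^2}$ and

$$\|\mathbf Z\|_*=\|\mathbf Z\,(\sigma p^{-1/2})(\mathbf W)\|_F .$$

This norm is equivalent to $\|\cdot\|_F$, uniformly in $n$. Let $\langle\cdot,\cdot\rangle_*$ be its inner product. The next lemma is the key estimate.

**Lemma 4 (Strong monotonicity in all directions).** *Under Assumption 1, there are $c,C>0$, independent of $\eta$, such that for every $\mathbf Z\in\mathbb R^{n\times n}$,*

$$\langle\mathbf Z,D\mathbf G(\mathbf K^\circ)\mathbf Z\rangle_*\ge(c-C\delta_\infty)\|\mathbf Z\|_*^2 .$$

*Proof.* See Appendix D. ∎

**Theorem 1 (Convergence to an exact equilibrium).** *Let Assumptions 1 and 2 hold. There is $\eta_0>0$ such that, for each $\eta\in(0,\eta_0]$, there are $\kappa,\varrho\in(0,1)$ and $\varepsilon_0,C>0$ with the following property. For every $n$ and every network with*

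$$\delta:=\delta_\infty^{\kappa}\,\delta_2^{1-\kappa}\le\varepsilon_0,$$

*all iterates of (2) are stable, and they converge to a subgame perfect Nash equilibrium $\mathbf K^*$. Moreover,*

$$\|\mathbf K_k-\mathbf K^*\|\le C\varrho^k,\qquad \|\mathbf K^*-\theta^\mu(\mathbf W)\|\le C\delta .$$

*Proof.* **Step 1: a neighborhood of $\mathbf K^\circ$.** At $\theta^\mu$ we have $\vartheta\ge0$ and $0\le\ell\le a$. Hence

$$F_i(\mathbf K^\circ)=1+\iint\Big[\frac{\vartheta_\lambda\vartheta_\xi}{1-\ell_\lambda\ell_\xi}+\psi(\lambda,\xi)\Big]d\mu_i(\lambda)\,d\mu_i(\xi)\ge1,$$

$$H_i(\mathbf K^\circ)=\int\frac{a-\ell}{1-\ell}\,d\mu_i\le a_{\max}.$$

Since $\delta_\infty\le\delta$, we may assume that $\delta_\infty$ is small. By Lemmas 3 and 4, there is $r>0$, independent of $\eta$, such that on the ball $\mathcal B=\{\|\mathbf K-\mathbf K^\circ\|\le3r\}\subset\mathcal D$,

$$F_i>0,\qquad H_i<1,\qquad \langle\mathbf Z,D\mathbf G(\mathbf K)\mathbf Z\rangle_*\ge\tfrac c2\|\mathbf Z\|_*^2 .$$

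Let $\bar{\mathbf K}_k=\theta^{(k)}(\mathbf W)$. Because $\|\ell^{(k)}\|_\infty\le\rho$, we can also choose $r$ so that $\bar{\mathbf K}_k+\mathbf X\in\mathcal D$ whenever $\|\mathbf X\|\le2r$.

Put $\Phi(\mathbf K)=\mathbf K-\eta\mathbf G(\mathbf K)$. On $\mathcal B$,

$$\|D\Phi(\mathbf K)\mathbf Z\|_*^2\le(1-c\eta+C\eta^2)\|\mathbf Z\|_*^2 .$$

Choose $\eta_0$ so that Lemma 2 applies and this factor is below one for all $\eta\le\eta_0$. Fix $\eta$, and increase $\tau<1$ so that $\Phi$ is $\tau$-Lipschitz on $\mathcal B$ in $\|\cdot\|_*$. There is a constant $k_0$ with $\|\bar{\mathbf K}_k-\mathbf K^\circ\|\le r$ for $k\ge k_0$. Therefore, on the ball $\{\|\mathbf K-\bar{\mathbf K}_k\|\le2r\}$, the map $\Phi$ is $\tau_k$-Lipschitz in $\|\cdot\|_*$, where $\tau_k=C$ for $k<k_0$ and $\tau_k=\tau$ for $k\ge k_0$.

**Step 2: two bounds on the increments.** The difference $\mathbf X_k=\mathbf K_k-\bar{\mathbf K}_k$ satisfies

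$$\mathbf X_{k+1}=\Phi(\bar{\mathbf K}_k+\mathbf X_k)-\Phi(\bar{\mathbf K}_k)-\eta\mathbf R(\theta^{(k)}).\tag{6}$$

Suppose that $\|\mathbf X_j\|\le r$ for all $j\le k$. In the spectral norm, Lemma 3 gives $\|\mathbf X_{j+1}\|\le C(\|\mathbf X_j\|+\delta_\infty)$. Hence, for a constant $\Lambda>1$,

$$\|\mathbf X_{j+1}-\mathbf X_j\|\le C\Lambda^j\delta_\infty,\qquad j\le k.\tag{7}$$

In the weighted norm, $\|\mathbf X_{j+1}\|_*\le\tau_j\|\mathbf X_j\|_*+C\delta_2$. Hence $\|\mathbf X_j\|_F\le C\delta_2$ for $j\le k+1$.

Subtracting consecutive instances of (6) gives, for $1\le j\le k$,

$$\begin{aligned}\mathbf X_{j+1}-\mathbf X_j={}&\Phi(\bar{\mathbf K}_j+\mathbf X_j)-\Phi(\bar{\mathbf K}_j+\mathbf X_{j-1})\\&+\int_0^1\big[D\Phi(\bar{\mathbf K}_j+s\mathbf X_{j-1})-D\Phi(\bar{\mathbf K}_{j-1}+s\mathbf X_{j-1})\big]\mathbf X_{j-1}\,ds\\&-\eta\big[\mathbf R(\theta^{(j)})-\mathbf R(\theta^{(j-1)})\big].\end{aligned}$$

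By Lemmas 2 and 3, each of the last two lines has Frobenius norm at most $C\tau^j\delta_2$. Thus

$$\|\mathbf X_{j+1}-\mathbf X_j\|_*\le\tau_j\|\mathbf X_j-\mathbf X_{j-1}\|_*+C\tau^j\delta_2 .$$

With $\hat\tau=(1+\tau)/2$, it follows that

$$\|\mathbf X_{j+1}-\mathbf X_j\|\le\|\mathbf X_{j+1}-\mathbf X_j\|_F\le C\hat\tau^{\,j}\delta_2,\qquad j\le k.\tag{8}$$

**Step 3: interpolation.** Choose $\kappa\in(0,1)$ so small that $\varrho:=\Lambda^\kappa\hat\tau^{1-\kappa}<1$. The weighted geometric mean of (7) and (8) is

$$\|\mathbf X_{j+1}-\mathbf X_j\|\le C\varrho^j\delta .$$

Summing gives $\|\mathbf X_{k+1}\|\le C\delta$, with $C$ independent of $k$. For small $\varepsilon_0$, this bound and $\|\mathbf X_0\|$ are both at most $r$, which closes the induction.

Hence $\mathbf X_k$ converges at rate $\varrho$ to a matrix of norm at most $C\delta$. Since $\varrho\ge\tau$, Lemma 2 gives both bounds in the theorem. The limit $\mathbf K^*$ lies in $\mathcal B$ and satisfies $\mathbf G(\mathbf K^*)=0$. As $\mathbf P$ is invertible, $\mathbf E(\mathbf K^*)=0$, and Lemma 1 applies. ∎

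The positive exponent $\kappa$ is what allows generic networks. Their irregularity $\delta_\infty$ is roughly $n^{-1/2}$, so $\delta_2$ need not be small, but $\delta$ is.

**Theorem 2 (Almost all networks).** *Let Assumptions 1 and 2 hold with $\mathbf X_0=0$, and fix $\eta\le\eta_0$. Let $\mathbf W=\mathbf O\operatorname{diag}(\lambda_1,\dots,\lambda_n)\mathbf O^\top$, where $\lambda_1,\dots,\lambda_n\in\mathcal I$ are arbitrary and $\mathbf O$ is a uniformly distributed orthogonal matrix. There are constants $n_0,c>0$ such that, for $n\ge n_0$, the conclusions of Theorem 1 hold with $\delta\le n^{-\kappa/4}$, with probability at least*

$$1-2n\exp(-c\,n^{\kappa/2}).$$

*In particular, they hold for at least this fraction, in Lebesgue measure, of all symmetric matrices with spectrum in $\mathcal I$.*

*Proof.* Let $\Gamma_i$ and $\Gamma$ be the distribution functions of $\mu_i$ and $\mu$, so that $d_i=\int_{\mathcal I}|\Gamma_i-\Gamma|\,d\lambda$. The quantity $\Gamma_i(\lambda)=\sum_{m:\lambda_m\le\lambda}O_{im}^2$ has mean $\Gamma(\lambda)$. It is a 2-Lipschitz function of row $i$ of $\mathbf O$, which is uniform on the unit sphere.

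A centered 1-Lipschitz function on the unit sphere of $\mathbb R^n$ has sub-Gaussian norm at most $C/\sqrt n$ [13, Section 5.1]. By the triangle inequality for this norm, the same bound holds for $d_i$. Hence

$$\mathbb P(\delta_\infty>s)\le2ne^{-cns^2}.$$

Take $s=n^{\kappa/4-1/2}$. Outside the exceptional event,

$$\delta\le n^{(1-\kappa)/2}\delta_\infty\le n^{-\kappa/4},$$

which is at most $\varepsilon_0$ for $n\ge n_0$. The last claim follows by conditioning on the eigenvalues, since Lebesgue measure is invariant under orthogonal conjugation. ∎

**Corollary 1 (Structured networks).** *Let Assumptions 1 and 2 hold with $\mathbf X_0=0$ and $\eta\le\eta_0$.*

1. *On every walk-regular network, for every $n$, both methods converge linearly to $\theta^\mu(\mathbf W)$. This is the only subgame perfect equilibrium that is a stable filter.*
2. *Let $\mathcal I=[0,1]$, and let all players share the deep state $\sum_j\alpha_jx^j_t$ and deep action $\sum_j\alpha_ju^j_t$, where $\alpha_j>0$ and $\sum_j\alpha_j=1$. If $\sum_j(\alpha_j-\frac1n)^2\le\varepsilon_0^2$, then natural policy gradient descent converges linearly to a subgame perfect equilibrium.*

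*Proof.* In part 1, $\delta=0$. A stable filter that is an equilibrium from every initial state has $\mathbf E=0$ by Lemma 1, so it is a fixed point of (2). Its function can be chosen $C^1$ with $|\ell|<1$ on $\mathcal I$. Starting (2) there shows that it equals $\theta^\mu(\mathbf W)$.

In part 2, multiply the state and action of player $i$ by $\sqrt{\alpha_i}$, and its cost by $\alpha_i$. The weight matrix $\mathbf 1\alpha^\top$ becomes $\sqrt\alpha\sqrt\alpha^\top$, for which $d_i=|\alpha_i-\frac1n|$. Formula (1) commutes with diagonal similarity, so the two iterations correspond. Finally, $\delta\le\delta_2\le\varepsilon_0$. ∎

**Remark 1.** On a walk-regular network, (4) shows that (2) coincides with (5). One player can then learn the filter while the others copy it, which is the learner–imitator scheme of [4]. The condition in part 2 holds for nearly equal weights and also whenever $\max_j\alpha_j\le\varepsilon_0^2$.

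### B. Model-free solution using policy optimization

Assume that the initial state of a rollout can be set, and that $\|h^\top w_t\|_{L^4}\le C_w\|h\|$ for all $h\in\mathbb R^n$. In each rollout, the entries of $x_1$ and of a vector $v$ are independent uniform signs. The players use $u_1=-\mathbf Kx_1+v$ and then follow $\mathbf K$. Player $i$ forms the row

$$-\tfrac12\Big(\sum_{t=1}^{T}\gamma^{t-1}c^i_t\Big)v^i\,x_1^\top,\tag{9}$$

averages it over $N$ rollouts, and uses the average in place of $e_i^\top\mathbf E(\mathbf K)$ in the natural gradient step. All players use the same rollouts. Each needs only the state, its own perturbation and its own cost.

**Theorem 3 (Model-free convergence).** *Let the hypotheses of Theorem 1 hold. There is a constant $C$, which may also depend on $C_w$, such that the following holds for all sufficiently small $\varepsilon$ and all $\beta\in(0,1)$. If*

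$$k=\lceil C\log(1/\varepsilon)\rceil,\qquad T\ge C\log(n/\varepsilon),\qquad N\ge \frac{Cn^2k}{\beta\varepsilon^2},$$

*then the model-free iterate satisfies $\|\hat{\mathbf K}_k-\mathbf K^*\|\le\varepsilon$ with probability at least $1-\beta$.*

*Proof.* Let $\mathbf K\in\mathcal D$. The accumulated cost is a quadratic form in $x_1$, $v$ and the noise. Only the terms bilinear in $v$ and $x_1$ contribute to the mean of (9). This mean is row $i$ of (1) with the series truncated at $t=T-2$. The bias therefore has Frobenius norm at most $C\sqrt n\,((1+\rho)/2)^T$.

By Khintchine's and Minkowski's inequalities, $\gamma^{(t-1)/2}\|h^\top x_t\|_{L^4}$ decays geometrically, uniformly over unit vectors $h$ and over $n$. Thus every entry of (9) has a bounded second moment, and the averaged matrix has total variance at most $Cn^2/N$. By Chebyshev's inequality, the estimation error in a given step has Frobenius norm at most $\zeta$, except with conditional probability $Cn^2/(N\zeta^2)$, provided that the bias is at most $\zeta/2$.

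As long as these bounds hold, Step 1 of Theorem 1 gives

$$\|\hat{\mathbf K}_{j+1}-\mathbf K_{j+1}\|_*\le\tau_j\|\hat{\mathbf K}_j-\mathbf K_j\|_*+C\zeta .$$

By induction, $\|\hat{\mathbf K}_j-\mathbf K_j\|\le C\zeta\le r$, so the iterates stay in the region where Step 1 applies. Take $\zeta$ to be a small multiple of $\varepsilon$, apply a union bound over the $k$ steps, and use Theorem 1. ∎

## IV. Examples

**Example 1 (Strong coupling).** Let $x^i_{t+1}=x^i_t+u^i_t+w^i_t$ and $c^i_t=s(x^i_t-\bar x^i_t)^2+(u^i_t)^2$, with $\mathcal I=[-1,1]$. Then $q(\lambda,\xi)=s(1-\lambda)(1-\xi)\ge0$. Theorem 2 therefore applies for every $s>0$ and every $\gamma\in(0,1)$, on almost all large networks with $\|\mathbf W\|\le1$. The three numerical examples of [4] satisfy Assumption 1 on $[0,1]$, so Corollary 1 covers them for every $n$.

**Example 2 (Vanishing weights without a mean-field limit).** Let $\bar A=\bar B=0$, $A>0$ and $S^x\ne0$. Let $\mathbf W$ be drawn from the Gaussian orthogonal ensemble, scaled so that its limiting semicircle law $\mu_{\rm sc}$ is supported in the interior of $\mathcal I$. With probability tending to one, the spectrum lies in $\mathcal I$, and $\mu\to\mu_{\rm sc}$ in probability [14]. Theorem 2 and Lemma 2 give

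$$\|\mathbf K^*-\theta^{\mu_{\rm sc}}(\mathbf W)\|\to0\quad\text{in probability.}$$

Although $\max_{i,j}|W_{ij}|\to0$, this limit is not the mean-field policy. That policy treats a player's effect on its own deep state as zero, which corresponds to the unit mass at $0$ in (3). Its closed loop $\ell_\xi\in(0,a]$ solves

$$(a-\ell_\xi)(1-a\ell_\xi)=b^2(Q+S^x\xi)\,\ell_\xi,$$

and is strictly monotone in $\xi$. If it also solved the equation for $\mu_{\rm sc}$ on the support of $\mu_{\rm sc}$, then (3) would give

$$(S^x+\bar Q\xi)\,\ell_\xi\int\frac{\lambda}{1-\ell_\lambda\ell_\xi}\,d\mu_{\rm sc}(\lambda)=0$$

there. The integral is the covariance of $\lambda$ with a strictly monotone function of $\lambda$, so it is nonzero. The first factor vanishes at no more than one point, a contradiction. The reactions of the other players to a deviation are individually negligible, but their sum is not.

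**Example 3 (Vector states).** Consider the infinite-population model of [4] with a scalar action, control weight $R$, and $\bar A=\bar B=0$, $S^u=\bar R=0$. Absorb the discount in $A$ and $B$. Let $A$ be the nilpotent shift on $\mathbb R^4$, let $B=e_1$, and let $Q$ and $Q+S^x$ be positive definite.

The equilibrium gains $\theta$ and $\bar\theta$ are the regulator gains for $(Q,R)$ and $(Q+S^x,R)$. Denote their closed loops by $L$ and $\bar L$. Let $\bar P$ be the Riccati solution of the second problem, and put $\bar F=R+B^\top\bar PB$. The update of $\theta$ does not involve $\bar\theta$. The natural gradient for $\bar\theta$ is $R\bar\theta-B^\top M\bar L$, where

$$M=Q+S^x+\theta^\top R\bar\theta+L^\top M\bar L .$$

At the equilibrium, $M=\bar P$ and $\theta^\top R-L^\top\bar PB=(\theta-\bar\theta)^\top\bar F$. The derivative of the natural gradient with respect to $\bar\theta$ is therefore $Z\mapsto Z\,\Theta(\bar L)$, where

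$$\Theta(z)=\bar F\big[1-z(\theta-\bar\theta)(I-zL)^{-1}B\big]=\bar F\,\frac{\det(I-z\bar L)}{\det(I-zL)} .$$

On the unit circle, the return-difference identity says that $|\det(I-zL)|^2$ is proportional to $R+\omega^*Q\omega$, where $\omega=(z,z^2,z^3,z^4)^\top$. The same holds for $\bar L$ with $Q+S^x$. By the Fejér–Riesz theorem, for small $R>0$ we can choose the two positive definite weights so that

$$\det(I-zL)=(1-0.9z)^3,\qquad \det(I-z\bar L)=1+0.81z^2 .$$

At the eigenvalue $0.9\mathrm i$ of $\bar L$, we get $\Theta=0.3439\,\bar F/(1-0.81\mathrm i)^3$, which has negative real part. The equilibrium is thus linearly unstable for every step size. The full Jacobian is block triangular and invertible, so the implicit function theorem gives a nearby unstable solution for all large finite $n$. Hence the matrix form of the positivity condition does not give convergence.

## V. Conclusions

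Independent policy gradient methods find an exact subgame perfect equilibrium in a class of strongly coupled nonzero-sum LQ games, on all walk-regular networks and on almost all large symmetric ones. The number of iterations does not depend on the number of players, and the limit is described by the eigenvalue distribution of the network. The results require scalar local states and an initial policy close to a common filter. We do not know whether convergence holds on every symmetric network, or whether the equilibrium is unique among all stable linear profiles.

## Appendix A: Proof of Lemma 1

The argument is the usual completion of squares, as in [1]. Let

$$\mathbf Q_i=\sum_{j,m}q_{jm}\mathbf W^je_ie_i^\top\mathbf W^m,\qquad \mathbf M_i=\sum_{t\ge0}(\mathbf L^t)^\top(\mathbf Q_i+\mathbf K^\top e_ie_i^\top\mathbf K)\mathbf L^t .$$

Then $e_i^\top\mathbf E=e_i^\top(\mathbf K-\mathbf B\mathbf M_i\mathbf L)$ and $F_i=1+e_i^\top\mathbf B\mathbf M_i\mathbf Be_i$.

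Suppose that player $i$ uses $u^i_t=-e_i^\top\mathbf Kx_t+v_t$ while the others follow $\mathbf K$. With $\mathbb E_t$ denoting expectation given the past,

$$c^i_t+\gamma\,\mathbb E_t[x_{t+1}^\top\mathbf M_ix_{t+1}]=x_t^\top\mathbf M_ix_t-2v_te_i^\top\mathbf Ex_t+F_iv_t^2+\gamma\,\mathbb E[w_1^\top\mathbf M_iw_1].$$

If $\tilde v_t=\gamma^{(t-1)/2}v_t$ is square-summable in mean, then so is $\gamma^{(t-1)/2}x_t$. The identity then telescopes, and the deviation changes the cost by

$$(1-\gamma)\,\mathbb E\sum_{t\ge1}\gamma^{t-1}\big(F_iv_t^2-2v_te_i^\top\mathbf Ex_t\big).\tag{10}$$

Taking $v_t=-z^\top x_t$ with $z\to0$ gives the gradient formula.

Now consider any admissible deviation, and let $x^0_t$ be the trajectory without deviation. Then

$$\tilde v_t=\gamma^{(t-1)/2}(u^i_t+e_i^\top\mathbf Kx^0_t)+\sum_{s<t}(\mathbf K\mathbf L^{t-1-s}\mathbf B)_{ii}\,\tilde v_s .$$

The first term is square-summable in mean, and the convolution kernel has $\ell^1$ norm $H_i<1$. Young's inequality on finite horizons shows that $\tilde v$ is square-summable in mean. Thus (10) applies, and it is nonnegative when $\mathbf E=0$ and $F_i>0$. The same argument applies from every time and state. ∎

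## Appendix B: Proof of Lemma 2

In terms of $\ell$, iteration (5) is $\ell\mapsto\ell+\eta p f[\ell]$, where

$$f[\ell](\xi)=\int h(\lambda,\xi,\ell_\lambda,\ell_\xi)\,d\mu(\lambda),\qquad h(\lambda,\xi,y,z)=\frac{(a_\xi-z)(1-a_\lambda z)-\tilde q\,z}{1-yz},$$

and $\tilde q=b_\lambda b_\xi q(\lambda,\xi)\ge0$.

**Step 1: an attracting region.** The update can be written as

$$\ell\mapsto(1-\eta p\bar\phi-\eta p\bar\psi)\,\ell+\eta p\bar\phi\cdot a+\eta p\bar\psi\cdot0 .$$

If $\|\ell\|_\infty\le\rho$, then $p\ge1$, $\bar\phi\ge(1-a_{\max})/2$ and $\bar\psi\ge0$, and all three are bounded. For small $\eta$, the update is thus a convex combination of $\ell$, $a$ and $0$. It preserves $\|\ell\|_\infty\le\rho$. It also multiplies the distance from $\ell_\xi$ to $[0,a_\xi]$ by at most $1-\eta(1-a_{\max})/2$.

Any solution with $|\ell|<1$ satisfies $\ell=a\bar\phi/(\bar\phi+\bar\psi)$, and hence $0\le\ell\le a$.

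**Step 2: contraction.** Direct differentiation gives

$$-(1-yz)^2\partial_zh=(1-a_\lambda z)(1-yz)+(a_\xi-z)(a_\lambda-y)+\tilde q,$$

$$(1-yz)^2\partial_yh=(a_\xi-z)\,z\,(1-a_\lambda z)-\tilde qz^2 .$$

Let $y\in[0,a_\lambda]$ and $z\in[0,a_\xi]$. Then $1-yz-(a_\xi-z)z\ge(1-z)^2$, and so

$$-\partial_zh-|\partial_yh|\ge(1-a_{\max})^3=:2c_0 .$$

By continuity, the left side is at least $c_0$ when $y,z\in[-\rho,\rho]$ lie within some fixed distance $\varepsilon_1>0$ of those intervals.

Let $\mathcal C$ be the set of continuous $\ell$ with $\|\ell\|_\infty\le\rho$ and $\operatorname{dist}(\ell_\xi,[0,a_\xi])\le\varepsilon_1$ for all $\xi$. It is closed and convex. By Step 1 it is invariant, and the iterates enter it after a number of steps bounded independently of $\mu$.

Take $\eta$ so small that $1+\eta p\,\partial_zh\ge0$. For $\ell,\tilde\ell\in\mathcal C$ and any fixed function $p$ with $1\le p\le(1-\rho^2)^{-1}$, the mean value theorem gives

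$$\big\|\ell-\tilde\ell+\eta p\,(f[\ell]-f[\tilde\ell])\big\|_\infty\le(1-\eta c_0)\|\ell-\tilde\ell\|_\infty.\tag{11}$$

With $p=1$, Banach's theorem yields a unique zero $\ell^\mu$ of $f$ in $\mathcal C$. By Step 1, it is the only continuous zero with $|\ell|<1$. With $\tilde\ell=\ell^\mu$ and $p=p^{(k)}$, inequality (11) gives geometric convergence in the supremum norm for both methods.

**Step 3: derivatives.** Put $f_k(\xi,z)=\int h(\lambda,\xi,\ell^{(k)}_\lambda,z)\,d\mu(\lambda)$, and regard $p$ as a function of $z$. Differentiating the update in $\xi$ gives

$$(\ell^{(k+1)})'=\big[1+\eta(p\,\partial_zf_k+p'f_k)\big](\ell^{(k)})'+\eta p\,\partial_\xi f_k,$$

with the coefficients evaluated at $z=\ell^{(k)}_\xi$. By Step 2, both coefficients are bounded and converge uniformly and geometrically. Since $f_k\to0$ at these points, the limit of the bracket lies in $[0,1-\eta c_0]$.

Hence $(\ell^{(k)})'$ converges uniformly and geometrically to $-\partial_\xi f_\infty/\partial_zf_\infty$. This limit is bounded by $C/c_0$, independently of $\eta$. The two $C^1$ bounds follow.

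Finally, for another measure $\mu'$, inequality (11) with $p=1$ gives

$$c_0\|\ell^\mu-\ell^{\mu'}\|_\infty\le\|f[\ell^{\mu'}]\|_\infty .$$

The integrand in $f[\ell^{\mu'}]$ is Lipschitz in $\lambda$ and has zero integral against $\mu'$. The right side is therefore at most a constant times the Wasserstein-1 distance between $\mu$ and $\mu'$. ∎

## Appendix C: Proof of Lemma 3

On $\mathcal D$, the matrices $\mathbf K=\mathbf B^{-1}(\mathbf A-\mathbf L)$, $\mathbf B$ and $\mathbf W$ are bounded in the spectral norm, and $\|\mathbf L\|\le(1+\rho)/2<1$. The map $\Delta$ increases neither the spectral nor the Frobenius norm. Also $\|\mathbf X\mathbf Z\mathbf Y\|_F\le\|\mathbf X\|\|\mathbf Z\|_F\|\mathbf Y\|$.

Differentiate the series for $\mathbf E$ and $\mathbf P$ once or twice. The term of index $t$ produces $O((1+t)^2)$ products, each containing $\mathbf Z$ exactly once and at least $t-2$ factors $\mathbf L$ or $\mathbf L^\top$. Bound $\mathbf Z$ in the required norm and every other factor in the spectral norm. The resulting series converge, which proves the first three bounds for $\mathbf E$ and $\mathbf P$. The product rule gives them for $\mathbf G$. The same termwise estimate applies to $F_i$ and $H_i$.

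By (1) and (4), $-\mathbf R(\theta)$ is a sum of terms

$$\operatorname{diag}\Big(\int f_t\,d(\mu_i-\mu)\Big)_{i=1}^n\,h_t(\mathbf W),$$

where $(f_t,h_t)$ is either $(\theta\ell^tb,\ \theta\ell^{t+1}p)$ or $(q_{jm}\lambda^j\ell^tb,\ \lambda^m\ell^{t+1}p)$. The $C^1$ norms of these functions decay geometrically in $t$, as do their Lipschitz constants with respect to $\theta\in C^1$. Since $|\int f\,d(\mu_i-\mu)|\le d_i\|f'\|_\infty$, the bounds on $\mathbf R$ follow. ∎

## Appendix D: Proof of Lemma 4

All functions are evaluated at $\theta^\mu$. Thus

$$0\le\ell\le a,\qquad 0\le\vartheta\le1-\ell,\qquad 1-a_{\max}\le\phi\le1,\qquad \psi\ge0,\qquad \ell\bar\psi=\vartheta\bar\phi.\tag{12}$$

Let $\Pi_\lambda$ be the spectral projections of $\mathbf W$. Put $\mathbf Y=\mathbf Z\sigma(\mathbf W)$ and $y_{\lambda\nu}=\|\Pi_\lambda\mathbf Y\Pi_\nu\|_F^2$. Below, "err" denotes any term bounded in absolute value by $C\delta_\infty\|\mathbf Y\|_F^2$.

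Lemma 3, applied with $p=1$, gives $\|\mathbf E(\mathbf K^\circ)\|\le C\delta_\infty$. By the product rule,

$$\langle\mathbf Z,D\mathbf G(\mathbf K^\circ)\mathbf Z\rangle_*=\big\langle\mathbf Y,(D\mathbf E(\mathbf K^\circ)\mathbf Z)\,\sigma(\mathbf W)\big\rangle_F+\text{err}.$$

Split the right side as $T_{\rm out}+T_{\rm in}+\text{err}$, according to whether the derivative in (1) falls outside or inside $\Delta$.

**Step 1: the outer term.** Replace each undifferentiated factor $\Delta(f(\mathbf W))$ by $(\int f\,d\mu)\mathbf I$. As in Appendix C, this costs only err. What remains is the derivative of

$$\mathbf K\mapsto\mathbf K-\int\big[\vartheta_\xi\mathbf K+b_\xi q(\xi,\mathbf W)\big]\mathbf L(\mathbf I-\ell_\xi\mathbf L)^{-1}d\mu(\xi),$$

with the scalar functions held fixed. The derivative of $\mathbf L(\mathbf I-\ell_\xi\mathbf L)^{-1}$ is $-(\mathbf I-\ell_\xi\mathbf L)^{-1}\mathbf B\mathbf Z(\mathbf I-\ell_\xi\mathbf L)^{-1}$. The block $\Pi_\lambda\mathbf Z\Pi_\nu$ is therefore multiplied by

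$$\bar\phi_\nu+\int\frac{1}{1-\ell_\xi\ell_\nu}\Big[\psi(\lambda,\xi)+\frac{\vartheta_\lambda\vartheta_\xi}{1-\ell_\lambda\ell_\xi}\Big]d\mu(\xi).$$

Define

$$U=\sum_{\lambda,\nu}\bar\phi_\nu\,y_{\lambda\nu},\qquad V=\sum_{\lambda,\nu}y_{\lambda\nu}\int\frac{\psi(\lambda,\xi)}{1-\ell_\xi\ell_\nu}\,d\mu(\xi).$$

Since $\vartheta\ge0$,

$$T_{\rm out}\ge U+V+\text{err}.\tag{13}$$

**Step 2: the inner term.** Multiplied on the right by $\Pi_\xi$, the inner part of $D\mathbf E\,\mathbf Z$ is $-\ell_\xi\Delta(\mathbf N_\xi)\Pi_\xi$. Here $\mathbf N_\xi$ is the derivative of $[\theta_\xi\mathbf K+q(\mathbf W,\xi)](\mathbf I-\ell_\xi\mathbf L)^{-1}\mathbf B$, namely

$$\mathbf N_\xi=b_\xi^{-1}\big[\vartheta_\xi\phi(\mathbf W,\xi)-\ell_\xi\psi(\mathbf W,\xi)\big]\mathbf Z(\mathbf I-\ell_\xi\mathbf L)^{-1}\mathbf B .$$

Define

$$g(\nu,\xi)=\frac{\ell_\xi\sqrt{1-\ell_\nu^2}}{\sqrt{1-\ell_\xi^2}\,(1-\ell_\xi\ell_\nu)},$$

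$$z_i^\phi(\xi)=\vartheta_\xi\big[\phi(\mathbf W,\xi)\mathbf Yg(\mathbf W,\xi)\big]_{ii},\qquad z_i^\psi(\xi)=\ell_\xi\big[\psi(\mathbf W,\xi)\mathbf Yg(\mathbf W,\xi)\big]_{ii}.$$

Then $T_{\rm in}=T(z^\psi)-T(z^\phi)$, where $T(z)=\sum_ie_i^\top\mathbf Yz_i(\mathbf W)e_i$.

Let $w>0$ be a weight. Young's inequality, applied to each row, gives

$$|T(z)|\le\frac12\sum_{\lambda,\nu}w_\nu y_{\lambda\nu}+\frac12\sum_i\int\frac{z_i^2}{w}\,d\mu_i.\tag{14}$$

We use $w=\chi$, where $\chi_\xi=\int\phi(\lambda,\xi)^2d\mu(\lambda)$, and $w=\bar\phi/2$. Both are bounded in $C^1$ and bounded away from zero.

We may replace $\mu_i$ by $\mu$ in (14) at the cost of err. To see this, expand the two factors $(1-\ell_\xi\mathbf L)^{-1}$ in geometric series. Each of $z^\phi$ and $z^\psi$ then has the form

$$z_i(\xi)=\sum_sh_s(\xi)(\mathbf S_s)_{ii},\qquad \sum_s\|h_s\|_{C^1}\|\mathbf S_s\|_F\le C\|\mathbf Y\|_F .$$

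Minkowski's inequality gives $\sum_i\|z_i\|_{C^1}^2\le C\|\mathbf Y\|_F^2$, which proves the claim.

Next apply the Cauchy–Schwarz inequality to each diagonal entry:

$$z_i^\phi(\xi)^2\le\vartheta_\xi^2\Big(\int\phi(\lambda,\xi)^2d\mu_i(\lambda)\Big)\|\mathbf Yg(\mathbf W,\xi)e_i\|^2,$$

$$z_i^\psi(\xi)^2\le\ell_\xi^2\Big(\int\psi(\lambda,\xi)\,d\mu_i(\lambda)\Big)\|\psi(\mathbf W,\xi)^{1/2}\mathbf Yg(\mathbf W,\xi)e_i\|^2 .$$

The two integrals differ from $\chi_\xi$ and $\bar\psi_\xi$ by at most $C\delta_\infty$. Sum over $i$, and use the equilibrium identity $\ell\bar\psi=\vartheta\bar\phi$ from (12). Then (14), with $w=\chi$ and $w=\bar\phi/2$ respectively, yields

$$|T(z^\phi)|\le\frac12\sum_{\lambda,\nu}y_{\lambda\nu}\int\big[\phi(\xi,\nu)^2+\vartheta_\xi^2g(\nu,\xi)^2\big]d\mu(\xi)+\text{err},\tag{15}$$

$$|T(z^\psi)|\le\frac U4+\sum_{\lambda,\nu}y_{\lambda\nu}\int\ell_\xi\vartheta_\xi\,g(\nu,\xi)^2\,\psi(\lambda,\xi)\,d\mu(\xi)+\text{err}.\tag{16}$$

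**Step 3: two scalar inequalities.** Write $\phi=\phi(\xi,\nu)$ and $g=g(\nu,\xi)$. By (12),

$$\frac{\vartheta_\xi\ell_\xi^2}{1-\ell_\xi^2}\le\frac{\ell_\xi^2}{1+\ell_\xi}\le\frac{\ell_\xi}2,\qquad \frac{1-\ell_\nu}{1-\ell_\xi\ell_\nu}\le\phi\le1 .$$

Multiplying these bounds gives

$$\vartheta_\xi g^2\le\frac{\ell_\xi(1+\ell_\nu)\,\phi}{2(1-\ell_\xi\ell_\nu)}.\tag{17}$$

First, (17) implies $\ell_\xi\vartheta_\xi g^2\le(1-\ell_\xi\ell_\nu)^{-1}$. Hence (16) gives

$$|T(z^\psi)|\le\tfrac14U+V+\text{err}.$$

Second, multiply (17) by $\vartheta_\xi$ and write $1+\ell_\nu=2\ell_\nu+(1-\ell_\nu)$. Since $\vartheta_\xi\ell_\nu/(1-\ell_\xi\ell_\nu)=1-\phi$ and $\ell_\xi\vartheta_\xi\le\frac14$,

$$\vartheta_\xi^2g^2\le\phi\big(1-\phi+\tfrac18\big).$$

Thus $\phi^2+\vartheta_\xi^2g^2\le\frac98\phi$, and (15) gives

$$|T(z^\phi)|\le\tfrac9{16}U+\text{err}.$$

Combining these two bounds with (13), the terms $V$ cancel, and

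$$T_{\rm out}+T_{\rm in}\ge\Big(1-\frac14-\frac9{16}\Big)U+\text{err}\ge\frac3{16}(1-a_{\max})\|\mathbf Y\|_F^2+\text{err}.$$

Since $\|\mathbf Y\|_F$ and $\|\mathbf Z\|_*$ are equivalent uniformly in $n$, the lemma follows. ∎
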